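\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathcal{L}_T^{\mathrm{HV}}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\seff}{\sigma_{\mathrm{eff}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Noisy Probes in Probe-then-Commit Multi-Objective Bandits: The Minimax Value of Probing and Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
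In a probe-then-commit (PtC) bandit with $d$ objectives, a learner measures $q$ of $K$ arms per round, executes one, and is judged by the hypervolume of the outcomes executed in $T$ rounds. For probes that return $M$ noisy modalities, Shi stated a bound on the hypervolume gap in which probing contributes a factor $1/\sqrt q$ and fusion contributes an effective noise scale. We determine the minimax gap, over all learners and fusion rules, for every log-concave noise density, every fixed $d\ge2$, and all sufficiently long horizons. It is $\Theta\big(\frac KT\min\{1,\frac1q+s_q\}\big)$, where the \emph{resolution} $s_q$ is the largest shift that the noise conceals outside an event of probability about $q^{-1/d}$. The constants do not depend on $K$, $q$, $M$, or the noise. The tail of the noise therefore decides what probing is worth. For fixed noise, $q$ probes reduce the gap by a factor of order $\sqrt{\log q}$ in the Gaussian case and by a bounded factor in the Laplace case. Uniform noise gives $q^{1/d}$, the largest order possible. Fusion can do harm: averaging $M$ uniform modalities lowers the variance, yet cuts the gain to $q^{1/(dM)}$. This is polynomially worse than discarding all modalities but one.
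\end{abstract}

\section{Introduction}\label{sec:intro}

A device that chooses among radio links or edge servers can usually measure several candidates before it uses one. Each candidate has several performance indicators, so the device may want to cover a range of tradeoffs. Shi~\cite{shi} models this by the \emph{probe-then-commit} (PtC) protocol. Coverage is measured by the amount by which the hypervolume of the executed outcomes falls short of that of the mean Pareto frontier, with time-sharing allowed on both sides.

Measurements are noisy, and they often come from several sensors. For this multi-modal setting, \cite[Theorem~4]{shi} states the gap bound
\begin{equation}\label{eq:shi}
\tilde O\big(K_P\,d\,\seff/\sqrt{qT}+d/\sqrt T\big).
\end{equation}
Here $K_P$ is the frontier size and $\seff$ is the sub-Gaussian scale of a weighted average of the modalities. The bound suggests that extra probes and variance reduction give separate gains that multiply. We ask how far \eqref{eq:shi} can be improved, and whether the best possible bound supports this reading.

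Over long horizons, the main obstacle is to execute rare good outcomes. An outcome of probability about $K/T$ moves the benchmark, but it counts for the learner only if it is executed in a round where it occurs. It must be recognized from one noisy probe, in competition with $q-1$ others. This is a question about the tail of the noise, and averaging across rounds does not answer it.

The paper contributes the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A measure of sensor quality (Secs.~\ref{sec:model} and~\ref{sec:examples}).} We define the resolution $s_q$ of a noise density and compute it for standard sensors.

\item \textbf{A lower bound for all learners (Sec.~\ref{subsec:lower}).} We hide a rare outcome just beyond a facet of the frontier, so that it stands out only if the readings of all $d$ objectives are extreme at once. The bound holds at every horizon and for every fusion rule.

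\item \textbf{A matching algorithm (Secs.~\ref{sec:algorithm} and~\ref{subsec:upper}).} \textsc{PtC-LR} fuses modalities by a likelihood-ratio rule and commits along a random normal of the estimated frontier. For long horizons it matches the lower bound with no logarithmic loss, even when arms are correlated.

\item \textbf{The price of linear fusion (Sec.~\ref{sec:linear}).} We find the best long-horizon bound expressible through $\seff$. We also show that inverse-variance fusion can lose a power of $q$ against a single modality.
\end{itemize}

\subsection{Related Work}

\subsubsection{Hypervolume in multi-objective learning}
The closest work is~\cite{shi}, from which we take the protocol, the metric, and the multi-modal readings. It gives no lower bound. Golovin and Zhang~\cite{gz} control hypervolume regret by random scalarizations. Our commit rule uses that idea, with weights drawn from the estimated frontier. Gutowski et al.~\cite{topk} study hypervolume regret for slates of arms. These two works score the underlying values of the chosen actions, so an outcome need not be recognized when it occurs.

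\subsubsection{Random convex hulls}
Building on~\cite{hlo}, Hayakawa~\cite{hayakawa} shows that the convex hull of $N$ bounded i.i.d.\ vectors comes within $O(d/N)$ of their mean with high probability. Executing arms in turn therefore gives a gap of $\tilde O(K/T)$ for fixed $d$, without using any reading. This is the best long-horizon bound that we can derive from earlier work. We determine by how much readings can improve it.

\subsubsection{Probing and noisy selection}
Bhaskara et al.~\cite{bhaskara} study scalar bandits that earn the best of several probed rewards. Guan~\cite{guan} finds the minimax regret, which has a search cost of order $K/q$ for $q\le K/2$, and shows that coarser feedback can change the rate. Our $1/q$ term is a search cost of the same kind. In those models the best probed reward is always collected. Noisy probes have been studied for one-shot selection~\cite{aziz} and for online convex optimization~\cite{oco}, but these works do not address frontier coverage.

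\subsubsection{Tools}
The function that defines $s_q$ is a hockey-stick divergence, known in differential privacy through privacy profiles~\cite{balle}. We also use Pr\'ekopa's theorem~\cite{prekopa}, the sampling lemma of geometric optimization~\cite{gw}, and the $L^1$ stability of gradients of convex functions~\cite{ccm}. We prove the versions of the last two that we need.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. The probability simplex is $\Delta_d$, the all-ones vector is $\one$, and the unit vectors are $\mathbf e_j$. Unless stated otherwise, $c$, $C$, and the constants in $\asymp$ are positive and depend only on $d$ and the reference point.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model and Multi-Modal Feedback}

There are $K$ arms, $d\ge2$ objectives, and a probe budget $q\in[K]$. In round $t$, arm $k$ has an outcome $\mathbf r_t(k)\in[0,1]^d$ with mean $\mu(k)$. The tuples $(\mathbf r_t(k))_{k\in[K]}$ are i.i.d.\ over rounds. Their law, the \emph{instance}, is unknown and may correlate arms and objectives arbitrarily.

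The learner chooses $S_t\subseteq[K]$ with $|S_t|=q$. For $k\in S_t$ and $j\in[d]$, it sees $M$ readings
\[
y_t^{(j)}(k)=r_t^{(j)}(k)\one+\eta_t^{(j)}(k)\in\R^M .
\]
It then executes an arm $k_t\in S_t$.

\begin{assumption}[Log-concave noise]\label{ass:noise}
The vectors $\eta_t^{(j)}(k)$ are i.i.d.\ over $(t,k,j)$ and independent of the outcomes. They have mean zero and a known log-concave density $f$ on $\R^M$.
\end{assumption}

This assumption is in force throughout. Modalities may be correlated and may have different laws. Independent Gaussian or uniform modalities also satisfy the sub-Gaussian assumption of~\cite{shi}, so our lower bounds for them apply within that model.

\subsection{Performance Metric}

Fix a reference point $z$ with negative coordinates. For a finite set $A$, let
\[
D_A=\{x:\ z\preceq x\preceq a\text{ for some }a\in\conv A\}.
\]
Let $\Mset=\{\mu(k)\}_{k\in[K]}$, and let $\mathcal Y_T=\{\mathbf r_t(k_t)\}_{t\le T}$ be the archive of executed outcomes.\footnote{This is the archive of \cite[Sec.~II-C]{shi} and of the proof of \eqref{eq:shi} in \cite[App.~D]{shi}. A sentence in \cite[Sec.~VI-C]{shi} archives fused readings instead. We do not use that variant, since it counts measurement error as performance.} The hypervolume gap of~\cite{shi} and its minimax value are
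\begin{align*}
\Gap&=[\vol D_{\Mset}-\vol D_{\mathcal Y_T}]^+,\\
\Risk_T(K,q)&=\inf_{\text{learners}}\ \sup_{\text{instances}}\E[\Gap].
\end{align*}
Learners may be randomized and may know $T$.

\subsection{Resolution of the Noise}

For $h\ge0$, define
\begin{equation}\label{eq:beta}
\beta(h)=\int_{\R^M}\big[f(y)-e\,f(y+h\one)\big]^+dy .
\end{equation}
This is the mass of readings that an outcome lower by $h$ cannot explain within a factor $e$.

\begin{lemma}[Growth of $\beta$]\label{lem:beta}
The function $\beta$ is continuous and nondecreasing, with $\beta(0)=0$ and limit $1$. For $\lambda\ge1$,
\begin{equation}\label{eq:growth}
1-\beta(\lambda h)\le(1-\beta(h))^{\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
We have $1-\beta(h)=\int\min\{f(y),ef(y+h\one)\}\,dy$. Continuity and the limit follow from $f\in L^1$. The integrand is log-concave in $(y,h)$, and marginals of log-concave functions are log-concave~\cite{prekopa}. Thus $\log(1-\beta)$ is concave, nonpositive, and zero at $0$. This gives \eqref{eq:growth} and monotonicity.
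\end{proof}

By Lemma~\ref{lem:beta}, $\beta$ takes each value in $(0,1)$ exactly once. Define the \emph{resolution} $s_q$ and the factor $\rho$ by
\begin{equation}\label{eq:res}
\beta(s_q)=\alpha_q\triangleq\tfrac12q^{-1/d},\qquad
\rho\triangleq\min\{1,\tfrac1q+s_q\}.
\end{equation}
Inequality \eqref{eq:growth} gives $1-\alpha_q\ge2^{-s_q/s_1}\ge1-s_q/s_1$. Hence
\begin{equation}\label{eq:universal}
\tfrac12s_1q^{-1/d}\le s_q\le s_1 .
\end{equation}

\section{Motivating Examples}\label{sec:examples}

Thermal noise is usually modeled as Gaussian. Telemetry that is quantized with subtractive dither has uniform error. Reports that are perturbed for privacy often carry Laplace noise. At equal variance, these sensors have very different resolutions.

\begin{proposition}[Standard sensors]\label{prop:examples}
For all $q\ge1$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\eta\sim N(0,\Sigma)$ and $\sigma_*^{-2}=\one^\top\Sigma^{-1}\one$, then $s_q\asymp\sigma_*/\sqrt{\log(2q)}$.
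\item If $\eta$ is uniform on $[-a,a]^M$, then $s_q\asymp(a/M)\,q^{-1/d}$.
\item If $M=1$ and $f(y)=e^{-|y|/a}/(2a)$, then $s_q\asymp a$.
\end{enumerate}
\end{proposition}

Both ends of \eqref{eq:universal} are therefore attained up to constants. The calculations are in Appendix~\ref{app:examples}.

\section{Algorithm Design}\label{sec:algorithm}

\textsc{PtC-LR} (Algorithm~\ref{alg:main}) first executes the arms in turn and estimates their means. It then mixes two kinds of commit. \emph{Blind} commits collect outcomes near the frontier. \emph{Scored} commits look for rare outcomes beyond it.

\begin{algorithm}[t]
\caption{\textsc{PtC-LR}: PtC with likelihood-ratio fusion}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $q$, $f$, and any weights $w\in\Delta_M$
\Statex \textbf{Phase 1:}
\State Probe and execute each arm $m=\lfloor T/(2K)\rfloor$ times, filling the probe sets arbitrarily
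\State Let $\widehat\mu^{(j)}(k)$ be the average of $\langle w,y_t^{(j)}(k)\rangle$ over the executions of $k$, and set $\widehat\Mset=\{\widehat\mu(k)\}_{k\in[K]}$
\Statex \textbf{Phase 2:}
\For{each remaining round $t$}
\State Probe a uniformly random set $S_t$ of $q$ arms
\If{a fair coin shows heads}\Comment{blind}
\State Execute a uniformly random arm of $S_t$
\Else\Comment{scored}
\State Draw $X_t$ uniformly from $\Omega$, and set $u=u_{\widehat\Mset}(X_t)$
\State Draw $i$ with probability $p_i$, and set $h=2^is_q$
\State Execute an arm $k\in S_t$ that maximizes
\Statex \hspace{5em}$\sum_{j:u_j>0}u_j\Lambda_h(y_t^{(j)}(k))$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Random Normals of the Frontier}

For a finite nonempty $A\subset\R^d$, let $\psi_A(u)=\max_{a\in A}\langle u,a\rangle$ and
\begin{equation}\label{eq:height}
\begin{aligned}
H_A(x)&=\min_{u\in\Delta_d}\{\psi_A(u)-\langle u,x\rangle\}\\
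&=\max_{a\in\conv A}\ \min_j\,(a_j-x_j).
\end{aligned}
\end{equation}
The two expressions agree by the minimax theorem. Let $u_A(x)$ be a minimizer, which a linear program finds. It is a normal of the frontier of $A$ where the line through $x$ in direction $\one$ meets it. The function $H_A$ is concave with supergradient $-u_A(x)$, so the minimizer is unique for almost every $x$. The algorithm samples $x$ from $\Omega=\prod_j[z_j,2]$.

\subsection{Likelihood-Ratio Fusion}

At scale $h>0$, the readings $y\in\R^M$ of one objective are fused into
\[
\Lambda_h(y)=\sup\{x\in\R: f(y-x\one)>e\,f(y-(x-h)\one)\},
\]
with $\sup\emptyset=-\infty$. The likelihood $x\mapsto f(y-x\one)$ is eventually nonincreasing, so $\Lambda_h<\infty$. Moreover,
\begin{equation}\label{eq:equiv}
\Lambda_h(y+x\one)=\Lambda_h(y)+x .
\end{equation}
For independent Gaussian modalities, $\Lambda_h$ is the inverse-variance average plus a constant. For uniform modalities it equals $\min\{\max_my_m-a+h,\ \min_my_m+a\}$.

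The size of a rare improvement is unknown, so the scale is random. With $I=\lceil\log_4q\rceil$, we set $p_i=\frac16(\frac23)^i$ for $0\le i<I$. The remaining probability, at least $\frac12$, goes to $p_I$. Ties between arms are broken by index.

\section{Theoretical Results}\label{sec:theory}

\subsection{Lower Bound for All Learners}\label{subsec:lower}

\begin{theorem}[Limits of noisy probing]\label{thm:lower}
For all $1\le q\le K$ and $T\ge1$,
\begin{multline*}
\Risk_T(K,q)\ge c\min\Big\{1,\frac K{qT}\Big\}\\
+c\min\{1,s_q\}\,\min\Big\{1,\sqrt{\frac K{qT}},\frac KT\Big\}.
\end{multline*}
In particular, $\Risk_T(K,q)\ge c\rho K/T$ for $T\ge qK$. The bound holds on instances with independent arms and $K_P\le d+1$, even if each executed outcome is revealed exactly after the commit.
\end{theorem}

The first term is the cost of probing a rare outcome at all. The second is the cost of recognizing it. Appendix~\ref{app:lower} contains the full proof.

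\begin{proof}[Proof sketch]
Deterministic arms span a facet with normal $\one$. Every other arm is uniform on $d$ points $v-h\mathbf e_j$ of this facet, with $h\asymp\min\{1,s_q\}$. One of them occasionally produces $v$. Its readings stand out only if they rule out all $d$ ordinary points, which has probability $\beta(h)^d\le1/q$. This cancels the advantage of $q$ probes.
\end{proof}

\begin{remark}[Dependence on $K$]
Fix $q$ and the noise, and take $T=K$. The gap is then at least a constant, on an instance with $K_P=1$, whereas \eqref{eq:shi} is $\tilde O(K^{-1/2})$. So no learner satisfies \eqref{eq:shi} uniformly in $K$.
\end{remark}

\subsection{Matching Upper Bound}\label{subsec:upper}

Let $\sigma^2$ be the variance of $\langle w,\eta\rangle$ for the Phase~1 weights.

\begin{theorem}[Hypervolume gap of \textsc{PtC-LR}]\label{thm:upper}
Suppose that
\begin{equation}\label{eq:horizon}
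T\ge CK(1+\sigma^2)\rho^{-2d}\log(2T).
\end{equation}
Then Algorithm~\ref{alg:main} satisfies $\E[\Gap]\le C\rho K/T$ on every instance.
\end{theorem}

The variance appears only in the horizon condition. Appendix~\ref{app:upper} contains the full proof.

\begin{proof}[Proof sketch]
After Phase~1, one executed outcome noticeably beyond the mean frontier closes the gap. Let $\theta$ be the probability that a round executes such an outcome. These outcomes account for at most $CK\rho\theta$ of the uncovered volume, and $n$ rounds miss them with probability $(1-\theta)^n$. Their expected contribution is thus at most $CK\rho/n$. Blind commits handle all other outcomes.
\end{proof}

\subsection{The Minimax Value of Probing}

Call $T$ \emph{long} if it satisfies \eqref{eq:horizon} and $T\ge qK$. By \eqref{eq:universal}, it suffices that $T\ge C'Kq^2\log(2T)$, where $C'$ may also depend on $f$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give our main result.

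\begin{corollary}[Minimax gap]\label{cor:main}
For every long horizon,
\[
\Risk_T(K,q)\asymp\frac KT\min\Big\{1,\frac1q+s_q\Big\}.
\]
The constants are independent of $K$, $q$, $T$, $M$, and $f$.
\end{corollary}

Now fix $f$ and let constants depend on it. By \eqref{eq:universal}, the long-horizon gain $\Risk_T(K,1)/\Risk_T(K,q)$ has order $1/s_q$, which is always $O(q^{1/d})$. For $d\ge3$, no log-concave sensor delivers a gain of order $\sqrt q$. By Proposition~\ref{prop:examples}, the gain has order $\sqrt{\log(2q)}$ for Gaussian noise, $q^{1/d}$ for uniform noise, and $1$ for Laplace noise.

\section{Extension: Linear Fusion}\label{sec:linear}

The multi-modal algorithm of~\cite{shi} keeps only the averages $\langle w,y_t^{(j)}(k)\rangle$ for fixed $w\in\Delta_M$. Let $\Risk_T^w$ be the minimax gap over all learners that see only these averages. The fused noise $\langle w,\eta\rangle$ is log-concave, so Corollary~\ref{cor:main} applies to it with $M=1$.

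\begin{theorem}[Power and limits of linear fusion]\label{thm:linear}
The following hold for horizons that are long for each noise law involved.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\langle w,\eta\rangle$ is $\seff$-sub-Gaussian, then
\[
\Risk_T^w\le C\,\frac KT\min\Big\{1,\frac1q+\frac{\seff}{\sqrt{\log(2q)}}\Big\}.
\]
For independent Gaussian modalities with inverse-variance weights and $\seff=\sigma_*$, this is the order of both $\Risk_T^w$ and $\Risk_T$.
\item Let $\eta$ be uniform on $[-a,a]^M$ with $M\ge2$, and let all weights be positive. With constants that may also depend on $a$, $M$, and $w$,
\[
\Risk_T^w\asymp\frac{K}{q^{1/(dM)}\,T},\qquad
\Risk_T^{\mathbf e_1}\asymp\Risk_T\asymp\frac K{q^{1/d}\,T}.
\]
\end{enumerate}
\end{theorem}

Part~(i) is the sharp long-horizon replacement for \eqref{eq:shi} under Assumption~\ref{ass:noise}. Its two terms add, so probes and modalities are not interchangeable. Once $q$ exceeds about $1/\seff$, further probes help only logarithmically.

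Part~(ii) includes the inverse-variance weights, which are equal here. A single uniform reading has a sharp upper edge, and a reading beyond that edge certifies an improvement. Averaging smooths the edge and makes such evidence much rarer. Appendix~\ref{app:examples} contains the proof.

\section{Conclusion}

We determined the long-horizon minimax hypervolume gap of PtC learning with log-concave probe noise. The resolution $s_q$ governs the value of both probing and fusion, and reducing variance can make it worse. We have not determined the dependence on $d$ or the minimax gap at shorter horizons. Our upper bound also uses the fact that, in the metric of~\cite{shi}, surplus volume offsets uncovered volume. The lower bound applies to the uncovered volume itself, and matching it for that stricter loss remains open.

\begin{thebibliography}{99}
\bibitem{shi} M.~Shi, ``Probe-then-commit multi-objective bandits: Theoretical benefits of limited multi-arm feedback,'' arXiv:2602.03175, 2026.
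\bibitem{gz} D.~Golovin and Q.~Zhang, ``Random hypervolume scalarizations for provable multi-objective black box optimization,'' arXiv:2006.04655, 2020.
\bibitem{topk} N.~Gutowski, F.~Chhel, A.~Letard, and S.~Lamprier, ``Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection,'' arXiv:2607.26273, 2026.
\bibitem{hlo} S.~Hayakawa, T.~Lyons, and H.~Oberhauser, ``Estimating the probability that a given vector is in the convex hull of a random sample,'' arXiv:2101.04250, 2021.
\bibitem{hayakawa} S.~Hayakawa, ``Convex-geometric error bounds for positive-weight kernel quadrature,'' arXiv:2605.05705, 2026.
\bibitem{bhaskara} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala, ``Online learning and bandits with queried hints,'' in \emph{Proc. ITCS}, 2023.
\bibitem{guan} Y.~Guan, ``Bandits with probing: Optimal coverage and the role of feedback,'' arXiv:2609.15248, 2026.
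\bibitem{aziz} K.~Azizzadenesheli, T.~Dang, A.~Mehta, A.~Psomas, and Q.~Zhang, ``Reward selection with noisy observations,'' arXiv:2307.05953, 2023.
\bibitem{oco} S.~Di~Gregorio, A.~Gupta, S.~Leonardi, and M.~Russo, ``Online convex optimization with sublinear noisy probes,'' arXiv:2606.14640, 2026.
\bibitem{balle} B.~Balle, G.~Barthe, and M.~Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{gw} B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.
\bibitem{ccm} F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot, ``Boundary measures for geometric inference,'' \emph{Found. Comput. Math.}, vol.~10, 2010.
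\bibitem{lv} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Step 1: The Probability of Missing a Rare Outcome}

Call $N$ of the arms \emph{candidates}, and make the others deterministic. Fix a finitely supported law $\pi$ on $[0,1]^d$ and a point $v\in[0,1]^d$ outside its support. Under $\Prob_0$, the candidates are independent with law $\pi$. Under $\Prob_k$, candidate $k$ instead has law $(1-p)\pi+p\delta_v$. Let $E_k$ be the event that arm $k$ is never executed with outcome $v$.

Let $g_0$ and $g_v$ be the densities of an arm's $dM$ readings when its outcome has law $\pi$ and when it equals $v$, respectively.

\begin{lemma}\label{lem:miss}
Suppose that $\kappa\ge1$, $p\le1/(2\kappa)$, and a function $\ell$ satisfies
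\[
0\le\ell\le\kappa,\qquad \ell g_0\le g_v,\qquad \int\ell g_0\ge1-\nu .
\]
Then every learner has a candidate $k$ with
\[
\Prob_k(E_k)\ge\exp\Big(-\frac TN\big(pq\nu+p\kappa+qp^2\kappa^2\big)\Big).
\]
\end{lemma}

\begin{proof}
Let the transcript contain the learner's random seed, all readings, and all executed outcomes. We compare its law under $\Prob_k$, restricted to $E_k$, with its law under $\Prob_0$, one round at a time.
\begin{itemize}[leftmargin=*]
\item If $k$ is not probed, the transitions agree.
\item If $k$ is probed but not executed, its readings have density $(1-p)g_0+pg_v\ge(1-p+p\ell)g_0$.
\item If $k$ is executed, $E_k$ excludes the outcome $v$, and the transition is $1-p$ times that under $\Prob_0$.
\end{itemize}
For a probed candidate $k$, set
\[
W_{t,k}=p\big(\ell(y_t(k))\,\mathbb I\{k_t\ne k\}-1\big),
\]
and set $W_{t,k}=0$ otherwise. The comparison gives
\[
\Prob_k(E_k)\ge\E_0\prod\nolimits_{t\le T}(1+W_{t,k}).
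\]
We have $|W_{t,k}|\le p\kappa\le\frac12$, so $\log(1+W_{t,k})\ge W_{t,k}-W_{t,k}^2$. The set $S_t$ is chosen before the readings are seen, and only one arm is executed. Hence
\[
\E_0\sum\nolimits_kW_{t,k}\ge-pq\nu-p\kappa,\qquad
\sum\nolimits_kW_{t,k}^2\le qp^2\kappa^2 .
\]
Average over the $N$ candidates and apply Jensen's inequality to the exponential.
\end{proof}

\subsection{Step 2: The Search Term}

Take $N=K$, $\pi=\delta_{\mathbf 0}$, $v=\one$, and $p=\frac12\min\{1,K/(qT)\}$. Lemma~\ref{lem:miss} with $\ell=0$ and $\kappa=\nu=1$ gives $\Prob_k(E_k)\ge e^{-3/2}$ for some $k$. On $E_k$ the archive is $\{\mathbf 0\}$, while the frontier is the single point $p\one$. The gap is then
\[
\prod\nolimits_j(p+|z_j|)-\prod\nolimits_j|z_j|\ge cp .
\]
This proves the first term. If $K<2d$, then $q<2d$, and the second term is at most $2d$ times the first. Assume from now on that $K\ge2d$.

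\subsection{Step 3: Hiding an Outcome Beyond a Facet}

Give $d$ arms the deterministic outcomes $\frac12\mathbf e_1,\dots,\frac12\mathbf e_d$, and let $F$ be their convex hull. The other $N=K-d\ge K/2$ arms are candidates. Set
\[
h=\min\Big\{s_q,\frac1{2d}\Big\},\qquad v=\frac{1/2+h}{d}\,\one .
\]
Each point $v-h\mathbf e_j$ has nonnegative coordinates that sum to $\frac12$, so it lies in $F$. Let $\pi$ be uniform on these $d$ points.

For readings $(y^{(1)},\dots,y^{(d)})$, write
\begin{gather*}
f_j=f(y^{(j)}-v_j\one),\qquad f_j^-=f(y^{(j)}-(v_j-h)\one),\\
f_j^*=[f_j-ef_j^-]^+ .
\end{gather*}
Then $g_v=\prod_jf_j$ and $g_0=\frac1d\sum_jf_j^-\prod_{i\ne j}f_i$. Since $0\le f_j^*\le f_j$ and $f_j-f_j^*\le ef_j^-$, telescoping the product gives
\[
0\le g_v-\prod_jf_j^*\le\sum_j(f_j-f_j^*)\prod_{i\ne j}f_i\le ed\,g_0 .
\]
Define $\ell=(g_v-\prod_jf_j^*)/g_0$, with $\ell=0$ where $g_0=0$. We have
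\[
\int\ell g_0=1-\beta(h)^d\ge1-1/q .
\]
Thus $\ell$ meets the conditions of Lemma~\ref{lem:miss} with $\kappa=ed$ and $\nu=1/q$.

\subsection{Step 4: The Resolution Term}

Take
\[
p=\frac1{2\kappa}\min\Big\{1,\sqrt{\frac K{qT}},\frac KT\Big\}.
\]
Then $p+p\kappa\le K/T$ and $qp^2\kappa^2\le K/(4T)$. Lemma~\ref{lem:miss} gives $\Prob_k(E_k)\ge e^{-5/2}$ for some $k$.

Under $\Prob_k$, we have $\mu(k)=\frac{1/2+ph}d\one$. The frontier consists of $\mu(k)$ and the vertices of $F$. On $E_k$ the archive lies in $F$, so
\[
D_{\mathcal Y_T}\subseteq D_\Mset\cap\{x:\langle\one,x\rangle\le\tfrac12\}.
\]
The pyramid over $F$ with apex $\mu(k)$ lies in $D_\Mset$, on the other side of this hyperplane. Its height is $2ph$ times that of the pyramid with apex $\mathbf 0$, so its volume is $2ph\,2^{-d}/d!$. Hence $\E_k[\Gap]\ge cph$, which is the second term. The larger of the two terms is at least half their sum.\hfill$\square$

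\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Step 1: Tails of the Fused Score}

\begin{lemma}\label{lem:tail}
Fix $h>0$ and $u\in\Delta_d$. Let $\zeta_1,\dots,\zeta_d$ be independent copies of $\zeta=\Lambda_h(\eta)$. Set $Z=\sum_{j:u_j>0}u_j\zeta_j$ and $G(t)=\Prob(Z>t)$. Then
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $G(t)\ge\beta(h)^d$ for $t<0$;
\item $G(t+nh)\le de^{-n}G(t)$ for $t\ge0$ and integers $n\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $f(\eta)>ef(\eta+h\one)$ has probability at least $\beta(h)$ and implies $\zeta\ge0$. This proves (a).

For (b), take $y$ with $f(y)>0$ and $\Lambda_h(y)>h$, and let $L(x)=f(y-x\one)$. Some $x>h$ has $L(x)>eL(x-h)$. Since $L(0)$ and $L(x)$ are positive, $\log L$ is finite and concave on $[0,x]$. Therefore
\[
L(h)/L(0)\ge L(x)/L(x-h)>e,
\]
that is, $f(y)<e^{-1}f(y-h\one)$. Integrating over $\{\Lambda_h>t+h\}$ and using \eqref{eq:equiv} gives
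\begin{equation}\label{eq:decay}
\Prob(\zeta>t+h)\le e^{-1}\Prob(\zeta>t),\qquad t\ge0 .
\end{equation}

Put $b=nh$. If $Z>t+b$, then $\zeta_j>t+b$ for some $j$ with $u_j>0$. Fix such an index $j$ and condition on the other coordinates. The event $\{Z>t+b,\ \zeta_j>t+b\}$ is either empty or of the form $\{\zeta_j>\tau\}$ with $\tau\ge t+b$. By \eqref{eq:decay}, its probability is at most $e^{-n}\Prob(\zeta_j>\tau-b)$. Moreover, $\zeta_j>\tau-b$ implies $Z>t+b-u_jb\ge t$. Remove the conditioning and sum over $j$.
\end{proof}

\subsection{Step 2: The Success Probability of a Scored Commit}

\begin{lemma}\label{lem:select}
Condition on the outcomes $\mathbf r(1),\dots,\mathbf r(K)$ and the direction $u$ of a scored round. Suppose that $\max_k\langle u,\mathbf r(k)\rangle=\lambda+x$ with $0<x\le1$. Then the executed outcome $Y$ satisfies
\[
\Prob(\langle u,Y\rangle>\lambda)\ge\frac{x}{144\cdot4^d\,K\,(1/q+s_q)} .
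\]
\end{lemma}

\begin{proof}
Let $i$ be the largest index in $\{0,\dots,I\}$ with $x>2i\,2^is_q$. Suppose that the algorithm draws this index, so that $h=2^is_q$. By \eqref{eq:equiv}, arm $k$ has score $\langle u,\mathbf r(k)\rangle+Z_k$, where the $Z_k$ are independent copies of $Z$ from Lemma~\ref{lem:tail}. Let
\[
Q=\inf\{t\ge0:G(t)\le1/(2q)\}.
\]
Right-continuity gives $G(Q)\le1/(2q)$. We claim that
\begin{equation}\label{eq:power}
G(Q-x)\ge4^{-d}\min\{1,4^i/q\}.
\end{equation}

If $Q<x$, then $G(Q-x)\ge\beta(h)^d$. By \eqref{eq:growth},
\[
\beta(h)\ge1-\exp(-2^i\alpha_q)\ge\tfrac14\min\{1,2^iq^{-1/d}\},
\]
and \eqref{eq:power} follows because $d\ge2$. If $Q\ge x$, then $0\le Q-x+2ih<Q$, so $G(Q-x+2ih)>1/(2q)$. Lemma~\ref{lem:tail}(b) gives $G(Q-x)\ge e^{2i}/(2dq)$, which also implies \eqref{eq:power}.

Let $k^\circ$ attain the maximum $\lambda+x$. Suppose that $k^\circ$ is probed, that $Z_{k^\circ}>Q-x$, and that $Z_k\le Q$ for the other probed arms. Then $k^\circ$ scores above $\lambda+Q$, and no probed arm with $\langle u,\mathbf r(k)\rangle\le\lambda$ does. Hence $\langle u,Y\rangle>\lambda$. Since $(1-\frac1{2q})^{q-1}\ge\frac12$,
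\[
\Prob(\langle u,Y\rangle>\lambda)\ge p_i\,\frac qK\,\frac{G(Q-x)}2\ge\frac{p_i\min\{q,4^i\}}{2\cdot4^dK}.
\]
If $i=I$, the last numerator is at least $q/2\ge qx/2$. If $i<I$, then $4^i<q$, and maximality gives $x\le4(i+1)2^is_q$. Using $(4/3)^i\ge(i+1)/3$, we get
\[
p_i4^i=\tfrac16\,2^i(4/3)^i\ge\frac{(i+1)2^i}{18}\ge\frac x{72s_q}.
\]
Both cases give the stated bound.
\end{proof}

\subsection{Step 3: Three Geometric Facts}

\begin{lemma}\label{lem:geom}
Let $X$ be uniform on $\Omega$, and let $A,B,A_0\subset\R^d$ be finite and nonempty.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $B\subset[0,1]^d$, then
\[
\vol(D_B\setminus D_A)\le\vol(\Omega)\,\E\big[[(\psi_B-\psi_A)(u_A(X))]^+\big].
\]
\item If $|\psi_A-\psi_B|\le\gamma$ on $\Delta_d$ with $\gamma>0$, then
\[
\E\|u_A(X)-u_B(X)\|_1\le4d\sqrt\gamma .
\]
\item Let $Y_1,\dots,Y_{n+1}$ be i.i.d.\ and independent of $X$. For $A=A_0\cup\{Y_1,\dots,Y_n\}$,
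\[
\Prob\big(\langle u_A(X),Y_{n+1}\rangle>\psi_A(u_A(X))\big)\le\frac{d+1}{n+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:height}, $D_A=\{x\succeq z:H_A(x)\ge0\}$ and $H_A(x+t\one)=H_A(x)-t$. On a line $\{x+t\one:t\in\R\}$, the function $[H_B-H_A]^+$ is therefore constant, and it bounds the $t$-length of $D_B\setminus D_A$. Any such line that meets $D_B$ has $t$-length at least $1$ in $\Omega$. By Fubini's theorem,
\[
\vol(D_B\setminus D_A)\le\int_\Omega[H_B-H_A]^+ .
\]
Finally, $H_B(x)-H_A(x)\le(\psi_B-\psi_A)(u_A(x))$.

(b) We have $|H_A-H_B|\le\gamma$. For $b>0$, the supergradient inequalities give
\begin{align*}
b\,u_{B,j}(x)&\le H_B(x)-H_B(x+b\mathbf e_j)\\
&\le H_A(x)-H_A(x+b\mathbf e_j)+2\gamma\\
&\le b\,u_{A,j}(x+b\mathbf e_j)+2\gamma .
\end{align*}
By concavity, $u_{A,j}$ is nondecreasing in $x_j$. It takes values in $[0,1]$, and the sides of $\Omega$ have length at least $2$. So the nonnegative difference $u_{A,j}(X+b\mathbf e_j)-u_{A,j}(X)$ has mean at most $b/2$. With $b=2\sqrt\gamma$, the mean of $[u_{B,j}(X)-u_{A,j}(X)]^+$ is at most $2\sqrt\gamma$. On the simplex, the $\ell_1$ distance is twice the sum of these positive parts.

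(c) Almost surely, $u_A(X)$ is the unique minimizer in \eqref{eq:height}. On the stated event, adding $Y_{n+1}$ raises the objective at this minimizer and lowers it nowhere. By compactness of $\Delta_d$, it strictly raises $H(X)$. By Carath\'eodory's theorem, the maximum in \eqref{eq:height} for $A_0\cup\{Y_1,\dots,Y_{n+1}\}$ is attained using at most $d+1$ points. Thus deleting the $i$th sample lowers $H(X)$ for at most $d+1$ indices $i$. Exchangeability finishes the proof.
\end{proof}

\subsection{Step 4: A Good Event for Phase 1}

Let $A_0$ be the Phase~1 archive, and set
\[
\varepsilon=\rho^2\min\{1,|z_1|,\dots,|z_d|\},\qquad
\delta=\varepsilon^d/\vol(\Omega)\le\varepsilon .
\]
Let $\mathcal E$ be the event that, everywhere on $\Delta_d$,
\begin{equation}\label{eq:good}
|\psi_{\widehat\Mset}-\psi_\Mset|\le\varepsilon,\qquad \psi_{A_0}\ge\psi_\Mset-\delta .
\end{equation}

A centered log-concave variable $\xi$ of variance $\sigma^2$ satisfies $\Prob(|\xi|>t\sigma)\le e^{1-t}$~\cite{lv}. Apply Bernstein's inequality for sub-exponential variables to each coordinate of each $\widehat\mu(k)$. The first condition in \eqref{eq:good} then fails with probability at most
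\[
2dK\exp\big(-cm\varepsilon^2/(1+\sigma^2)\big).
\]

A $[0,1]$-valued variable $V$ satisfies $\Prob(V\ge\E V-\delta/2)\ge\delta/2$. For fixed $u$, apply this to $\langle u,\mathbf r_t(k)\rangle$, where $k$ attains $\psi_\Mset(u)$. It shows that $\psi_{A_0}(u)<\psi_\Mset(u)-\delta/2$ with probability at most $e^{-m\delta/2}$. The function $\psi_{A_0}-\psi_\Mset$ is $2$-Lipschitz in $\ell_1$. A union bound over a $\delta/4$-net of $\Delta_d$ shows that the second condition fails with probability at most $(C/\delta)^de^{-m\delta/2}$.

We have $\delta\asymp\rho^{2d}$ and $\varepsilon^2\ge c\rho^{2d}$. Condition \eqref{eq:horizon} also implies $K\le T$ and $1/\delta\le CT$. With a large enough constant in \eqref{eq:horizon}, we obtain $\Prob(\mathcal E^c)\le1/T$.

Through Step~6, condition on a Phase~1 history in $\mathcal E$. The $n\ge T/2$ outcomes $Y_1,\dots,Y_n$ executed in Phase~2 are then i.i.d. Write $A=A_0\cup\{Y_1,\dots,Y_n\}=\mathcal Y_T$.

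\subsection{Step 5: One Outlying Outcome Closes the Gap}

Call $y\in[0,1]^d$ \emph{outlying} if $\langle u,y\rangle>\psi_\Mset(u)+\varepsilon$ for some $u\in\Delta_d$. If $A$ contains such a point, the cube $[y-\varepsilon\one,y]$ lies in $D_A\setminus D_\Mset$ and has volume $\varepsilon^d$. By Lemma~\ref{lem:geom}(a) and \eqref{eq:good},
\[
\vol(D_\Mset\setminus D_A)\le\vol(\Omega)\,\delta=\varepsilon^d .
\]
So the gap is zero in this case.

Let $\mathcal N$ be the event that $A$ has no outlying point, and let $\theta=\Prob(Y_1\text{ is outlying})$. Then
\begin{equation}\label{eq:theta}
\theta\,\Prob(\mathcal N)\le\theta(1-\theta)^n\le1/n .
\end{equation}

Introduce one more independent Phase~2 round. Let $R$ be the set of its $K$ outcomes, and let $Y_{n+1}$ be the executed one. Draw $X$ uniformly from $\Omega$, independently of everything else. Put $U=u_A(X)$ and
\[
\Phi=[\psi_R(U)-\psi_A(U)]^+ .
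\]
Jensen's inequality gives $\psi_\Mset(u)\le\E\psi_R(u)$ for every $u$. Since $R$ is independent of $(A,X)$, Lemma~\ref{lem:geom}(a) yields
\begin{equation}\label{eq:reduce}
\E[\Gap]\le\vol(\Omega)\,\E[\Phi\,\mathbb I_{\mathcal N}].
\end{equation}

\subsection{Step 6: Bounding the Remaining Volume}

Let $\mathcal O$ be the event that $R$ contains an outlying point. Whatever the outcomes are, the blind commit executes each arm with probability $1/(2K)$. Together with Lemma~\ref{lem:geom}(c), this gives
\begin{equation}\label{eq:blind}
\Prob(\mathcal O)\le2K\theta,\qquad\Prob(\Phi>0)\le\frac{2K(d+1)}{n+1}.
\end{equation}

Outside $\mathcal O$, we have $\psi_R\le\psi_\Mset+\varepsilon\le\psi_A+2\varepsilon$. Hence
\begin{equation}\label{eq:near}
\E[\Phi\,\mathbb I_{\mathcal O^c}]\le2\varepsilon\,\Prob(\Phi>0)\le CK\rho/n .
\end{equation}

To treat $\mathcal O$, put $\widehat U=u_{\widehat\Mset}(X)$ and
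\[
\Gamma=[\psi_R(\widehat U)-\psi_\Mset(\widehat U)-\varepsilon]^+\in[0,1].
\]
The pair $(R,\widehat U)$ has the law of the outcomes and direction of a scored round. Lemma~\ref{lem:select} with $\lambda=\psi_\Mset(\widehat U)+\varepsilon$ therefore gives $\E\Gamma\le CK(1/q+s_q)\theta$. Also, $\E\Gamma\le\Prob(\mathcal O)\le2K\theta$. Thus
\begin{equation}\label{eq:gamma}
\E\Gamma\le CK\rho\theta .
\end{equation}

The function $\psi_R-\psi_\Mset$ is $2$-Lipschitz in $\ell_1$, and $\psi_A\ge\psi_\Mset-\varepsilon$. Consequently,
\[
\Phi\le\Gamma+2\varepsilon+2\|U-\widehat U\|_1 .
\]
On $\mathcal N$, we have $|\psi_A-\psi_\Mset|\le\varepsilon$, and so $|\psi_A-\psi_{\widehat\Mset}|\le2\varepsilon$. Lemma~\ref{lem:geom}(b) then gives $\E[\|U-\widehat U\|_1\mid A]\le6d\rho$. The event $\mathcal O$ is independent of $(A,X)$, and $\Gamma$ is independent of $A$. By \eqref{eq:blind} and \eqref{eq:gamma}, on $\mathcal N$,
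\[
\E[\Phi\,\mathbb I_{\mathcal O}\mid A]\le\E\Gamma+(2\varepsilon+12d\rho)\Prob(\mathcal O)\le CK\rho\theta .
\]
With \eqref{eq:theta}, this gives
\begin{equation}\label{eq:far}
\E[\Phi\,\mathbb I_{\mathcal O}\mathbb I_{\mathcal N}]\le CK\rho/n .
\end{equation}

\subsection{Step 7: Combining the Bounds}

By \eqref{eq:reduce}, \eqref{eq:near}, and \eqref{eq:far}, the conditional expected gap on $\mathcal E$ is at most $CK\rho/T$. The event $\mathcal E^c$ contributes at most $\vol(\Omega)/T$. This term is absorbed because $K\rho\ge K/q\ge1$.\hfill$\square$

\section{Proofs of Proposition~\ref{prop:examples} and Theorem~\ref{thm:linear}}\label{app:examples}

\subsection{Step 1: The Three Standard Sensors}

(i) Put $b=h/\sigma_*$. The variable $V=\log(f(\eta)/f(\eta+h\one))$ has law $N(b^2/2,b^2)$, and $\beta(h)$ is the mean of $[1-e^{1-V}]^+$. If $\Psi$ denotes the standard normal upper tail, then
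\[
(1-e^{-1})\,\Psi(2/b-b/2)\le\beta(h)\le\Psi(1/b-b/2).
\]
At $h=s_q$, this yields
\[
1/b-b/2\le\Psi^{-1}(\alpha_q),\quad 2/b-b/2\ge\Psi^{-1}(1.6\,\alpha_q).
\]
We have $\alpha_q\le\frac12$, and $\Psi^{-1}(\alpha)\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$. Hence $b\asymp1/\sqrt{\log(1/\alpha_q)}\asymp1/\sqrt{\log(2q)}$.

(ii) For $h\le2a$, we have $1-\beta(h)=(1-h/(2a))^M$. Thus $s_q=2a(1-(1-\alpha_q)^{1/M})\asymp a\alpha_q/M$.

(iii) We have $f(y)\le e^{h/a}f(y+h)$, so $\beta(a)=0$ and $a\le s_q\le s_1$. By scaling, $s_1$ is a constant multiple of $a$.

\subsection{Step 2: Sub-Gaussian Fused Noise}

Let $\xi=\langle w,\eta\rangle$, and let $s$ be its resolution. By \eqref{eq:beta}, for every $t$,
\[
\Prob(\xi>t)\le e\,\Prob(\xi>t+s)+\alpha_q .
\]
Iterate this $n=\max\{1,\lfloor\log(1/(2\alpha_q))\rfloor\}$ times, starting from $t=-2\seff$. The additive terms sum to $\alpha_q(e^n-1)/(e-1)\le\frac12$. Chebyshev's inequality gives $\Prob(\xi>-2\seff)\ge\frac34$. Therefore
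\[
\Prob(\xi>ns-2\seff)\ge e^{-n}/4 .
\]
The sub-Gaussian tail bound now forces
\[
ns\le2\seff+\seff\sqrt{2(n+\log4)} .
\]
Since $n\asymp\log(2q)$, we get $s\le C\seff/\sqrt{\log(2q)}$. Corollary~\ref{cor:main} gives the upper bound in Theorem~\ref{thm:linear}(i).

For independent Gaussian modalities, inverse-variance fusion gives $\xi\sim N(0,\sigma_*^2)$. By Step~1, the fused and unfused noises have the same function $\beta$. Corollary~\ref{cor:main} then gives the stated order for both minimax gaps.

\subsection{Step 3: Averages of Uniform Modalities}

Let $g$ be the density of $\xi$ in Theorem~\ref{thm:linear}(ii), and put $t_0=2a\min_mw_m$. For $0\le t\le t_0$, the event $\{\xi>a-t\}$ cuts a simplex from a corner of the cube. Hence
\begin{equation}\label{eq:corner}
\Prob(\xi>a-t)=\frac{t^M}{M!\prod_m(2aw_m)},
\end{equation}
and $g(a-t)$ is proportional to $t^{M-1}$ on this range.

Let $0<h\le t_0/M$. By log-concavity, $g(y)/g(y+h)$ is nondecreasing in $y$ on $(-a,a-h)$. At $y=a-Mh$ it equals $(M/(M-1))^{M-1}\le e$. So the integrand in \eqref{eq:beta} vanishes for $y\le a-Mh$. It equals $g(y)$ for $y>a-h$. Therefore
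\[
\Prob(\xi>a-h)\le\beta(h)\le\Prob(\xi>a-Mh).
\]
By \eqref{eq:corner}, $\beta(h)\asymp h^M$ on this range, with constants that depend on $a$, $M$, and $w$. The resolution of $\xi$ thus has order $q^{-1/(dM)}$ for large $q$, and for all $q$ after adjusting constants.

By Proposition~\ref{prop:examples}(ii), a single modality and the full reading both have resolution of order $q^{-1/d}$. Applying Corollary~\ref{cor:main} to these three noise laws proves Theorem~\ref{thm:linear}(ii).\hfill$\square$

\end{document}
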